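# Overcovering in the Cloning of a High-Dimensional Simplex by Parallel Copies

Claude

*Autonomous unpublished manuscript*

**Abstract**—In simplicial global optimization, a regular $n$-dimensional simplex may be refined by covering it with smaller regular simplices, at the price of overlaps. The dependence of this price on the number of descendants is determined for large $n$, assuming that the descendants are positive homothets of the parent of at most half its size. If $n^{an}$ descendants are allowed, where $j<a<j+1$ and $j\ge2$ is an integer, then their least total volume, relative to that of the parent, is asymptotic to the $j$ times iterated logarithm of $n$. For $j=1$, it has order $\ln n$. The least number of descendants needed to keep the relative volume at most a fixed $\theta>1$ is $n^{(\ln^* n+O(1))n}$.

**Keywords**—Global optimization, Simplices, Cloning, Homothetic covering, Iterated logarithm.

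## 1. INTRODUCTION

An equilateral triangle splits into four equilateral triangles, so a two-dimensional search can be refined indefinitely without changing the shape of its cells. A. Žilinskas and J. Žilinskas [1] call such a refinement cloning. For higher dimensions, they mention that a regular simplex could be covered by smaller regular simplices, but they note the resulting overcovering and turn to irregular partitions. Refinement by covering was later studied for branch and bound in [2], where a regular simplex of fixed orientation is stored simply by its center and size.

Two extreme cases are treated in the geometric literature. The first is that of equal sizes. Translates of any convex body cover $\mathbb R^n$ with density $O(n\ln n)$ [3], and coverings of a body by equal smaller copies are estimated, e.g., in [4,5]. It was recently proved that a covering of $\mathbb R^n$ by translates of a simplex has density at least $(n+1)/e$ [6]. In the second case, sizes and numbers are unrestricted, and Vitali's theorem makes the overlap as small as desired. Coverings by prescribed families of unequal homothets are studied in [7,8]. These results do not say how fast the overlap can be reduced by admitting more copies, and we have not found this question in the literature.

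The aim of the present paper is to find how many descendants are needed to achieve a given overcovering, that is, a given ratio of their total volume to the volume of the parent. The descendants are assumed to be parallel to the parent and of at most half its size, and $n$ is large. The answer is a staircase. With $n^{an}$ descendants, the least overcovering has order $\ln n$ for $1<a<2$, is asymptotic to $\ln\ln n$ for $2<a<3$, to $\ln\ln\ln n$ for $3<a<4$, and so on (Theorem 4). A bounded overcovering is first reached at $a=\ln^*n+O(1)$ (Theorem 5).

The upper bounds repeat at several scales the idea of Rogers [3] of covering at random and then patching. The main work is in the lower bounds. We show that simplices whose sizes differ by a factor of up to $n^{1-\eta}$, for fixed $\eta>0$, cannot fill each other's gaps appreciably better than independent random sets. The proof uses an approximate analogue of the Harris inequality [9], applied inside a sequence of shrinking random cells in the spirit of stochastic localization [10]. The cells rely on a decomposition of the exponential distribution familiar from information theory [11]. The smallest descendants are treated by adapting the averaging over inverted simplices of [6] to unequal sizes and a bounded region.

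## 2. CLONING

Put $d=n+1$. Inequalities between vectors of $\mathbb R^d$, the maximum $\vee$, the minimum $\wedge$, and the positive part $(\cdot)_+$ are understood coordinatewise. The sum of the coordinates of $x$ is denoted by $|x|$. The parent is the regular simplex
$$A=\{x\in\mathbb R^d:\ x\ge0,\ |x|=1\},$$
whose volume is normalized to one. By affine invariance, all results hold for an arbitrary simplex.

A simplex is called *parallel* to $A$ if it is a positive homothet of $A$ in the same hyperplane, i.e., has the form $\{x:x\ge t,\ |x|=1\}$. Intersecting it with $A$ amounts to replacing $t$ by $t_+$. It is therefore sufficient to consider the simplices
$$S(t)=\{x\in A:x\ge t\}=t+r(t)A,\qquad t\ge0,\quad r(t)=1-|t|>0.$$
The volume of $S(t)$ is $r(t)^n$. We call $r(t)$ its *size* and identify $S(t)$ with $t$.

A *family* is a finite set $F$ of such simplices, all of size at most $1/2$. It is a *cloning* if it covers $A$. The *overcovering* of a cloning is its total volume
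$$\theta(F)=\sum_{t\in F}r(t)^n\ge1.$$
Let $\Theta_n(N)$ be the infimum of $\theta(F)$ over clonings with $\#F\le N$, and let $N_n(\theta)$ be the least $\#F$ over clonings with $\theta(F)\le\theta$.

The $j$ times iterated logarithm is denoted by $\ln_j$, and $\ln^*x$ is the least $j\ge0$ such that $\ln_jx\le1$. The letters $C,c$ denote positive absolute constants, and $n$ is assumed sufficiently large throughout.

Below, $X,U,U'$ are uniform on $A$, and $G,H$ are vectors of $d$ independent standard exponential variables. The vector $G/|G|$ is uniform on $A$. For a nonempty set $I$ of indices, $\mathbf P(\min_{i\in I}U_i\ge s)=(1-s\,\#I)_+^n$ for $s\ge0$. Hence,
$$\text{the density of }U_i\text{ is at most }n,\qquad \mathbf E\min_{i\in I}U_i=\frac1{d\,\#I}.\tag{1}$$
By Chebyshev's inequality,
$$\mathbf P\big(d/2\le|G|\le3d/2\big)\ge1-4/d.\tag{2}$$

Simplices that nearly share most of their facet hyperplanes with $A$ need separate treatment. Put $I(t)=\{i:t_i\ge1/(10d)\}$. A simplex of size at most $1/2$ is called *inner* if $\#I(t)\ge d/300$, and *outer* otherwise. Then
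$$\mathbf P(t\le2X\text{ for some outer }t)\le24/d.\tag{3}$$
Indeed, $\sum_{i\in I(t)}t_i\ge1/2-1/10$. Thus, $t\le2X$ implies $\sum_{i\in I(t)}X_i\ge1/5$, and for outer $t$ the Cauchy–Schwarz inequality gives $\sum_iX_i^2>12/d$. Writing $X=G/|G|$, we see that either $|G|<d/2$ or $\sum_iG_i^2>3d$. The latter sum has mean $2d$ and variance $20d$, which yields (3).

## 3. RANDOM CELLS

Let $\beta>0$, let $X$ and $G$ be independent, and put
$$T=(X-G/\beta)_+.$$
The simplex $S(T)$ contains $X$ and is called the *cell of $X$ with parameter $\beta$*. The next lemma shows that conditioning on it has the same effect as conditioning on a cell of a partition.

**LEMMA 1.** *Let $\mu_\beta$ be the restriction of the measure $e^{-\beta}\prod_{i=1}^d(\delta_0+\beta e^{\beta t_i}dt_i)$ to $\{t\ge0:|t|\le1\}$.*

*(a) If $y\ge0$ and $|y|\le1$, then the restriction of $\mu_\beta$ to $\{t\le y\}$ equals $e^{-\beta(1-|y|)}$ times the distribution of $(y-G/\beta)_+$.*

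*(b) Given $T$, the point $X$ is uniform on $S(T)$. Moreover, $\int r(t)^n\mu_\beta(dt)=1$.*

*(c) For $\beta\ge d$, the total mass of $\mu_\beta$ is at most $(2e\beta/d)^d$.*

**PROOF.** The distribution of $(y_i-G_i/\beta)_+$ is $e^{-\beta y_i}(\delta_0+\beta e^{\beta s}ds)$ on $[0,y_i]$, which gives (a). Consequently, the joint distribution of $(X,T)$ is $\mathbf 1\{t\le x\}\,dx\,\mu_\beta(dt)$, which gives (b). Splitting according to the number $k$ of nonzero coordinates, we bound the total mass by $\sum_k\binom dk\beta^k/k!\le2^d\beta^d/d!$, and (c) follows. ∎

The intersection of the cell with $S(t)$ is $\{x\in A:x\ge T\vee t\}$. Therefore,
$$p_t:=\mathbf P(X\ge t\mid T)=(1-\lambda_t)_+^n,\qquad\text{where }\lambda_t=\frac{|(t-T)_+|}{r(T)}.$$
We will choose $\beta$ so that the intersection typically retains almost all of the size of the cell, but almost none of its volume.

**LEMMA 2.** *Let $r=r(t)$.*

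*(a) For every $\lambda>0$,*
$$\mathbf E\big[p_t\mathbf 1\{\lambda_t>\lambda\}\big]\le r^n\Big(\frac4d+\frac{2n}{\beta r\lambda}\Big).$$

*(b) If $t$ is inner, $1\le K\le d$, and $10d\le\beta\le d^2/(Kr)$, then $\mathbf E\,p_t^2\le Cr^n/K$.*

**PROOF.** For bounded $f$, we have $\mathbf E[p_tf(T)]=r^n\,\mathbf E[f(T)\mid X\ge t]$. We therefore condition on $X\ge t$ and write $X=t+rU$, with $U$ independent of $G$. Then
$$(t-T)_+=t\wedge(G/\beta-rU)_+,\qquad X-(T\vee t)=(G/\beta)\wedge rU,\tag{4}$$
and $r(T)=|X-T|$ is the sum of the coordinate sums of these two vectors.

(a) Put $Z=|(G-\beta rU)_+|$. By (4), $\beta|(t-T)_+|\le Z$ and $\beta|X-(T\vee t)|=|G|-Z$, so that $\lambda_t\le Z/|G|$. By (1),
$$\mathbf EZ=d\,\mathbf Ee^{-\beta rU_1}\le\frac{dn}{\beta r}.$$
The claim follows from (2) and Markov's inequality for the event $Z>\lambda d/2$.

(b) Write $U=H/|H|$, and let $B$ count the indices $i\in I(t)$ with $G_i\ge1+2\beta rH_i/d$. This variable is binomial, with at least $d/300$ trials and success probability
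$$\frac{e^{-1}}{1+2\beta r/d}\ge\frac K{9d}.$$
Outside an event of probability at most $8/d$, we have $|H|\ge d/2$ and $|G|\le3d/2$. In that case, since $\beta t_i\ge1$ on $I(t)$, formula (4) gives $\beta|(t-T)_+|\ge B$. Also $\beta r(T)\le|G|$, and hence $p_t\le e^{-n\lambda_t}\le e^{-B/2}$. Thus,
$$\mathbf E[p_t\mid X\ge t]\le8/d+\mathbf Ee^{-B/2}\le8/d+e^{-cK}\le C/K.\qquad∎$$

Cells with two parameters $\beta<\beta'$ can be nested. Let $W$ have independent exponential coordinates of rate $\beta'-\beta$, let $X,G,W,U'$ be independent, and put
$$T'=T\vee(X-W),\qquad Y=T'+r(T')U'.\tag{5}$$
Then $T'=\big(X-(G/\beta)\wedge W\big)_+$ defines a cell of $X$ with parameter $\beta'$, and $T=\big(T'-(G/\beta-W)_+\big)_+$. By the lack of memory of the exponential distribution, $G/\beta-W$ is independent of $(X,T')$. Therefore, *given $(T,T')$, the points $X$ and $Y$ are independent and uniform on $S(T')$*. We also admit $\beta'=\infty$, meaning $W=0$ and $T'=Y=X$.

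For a family $F$, let
$$V(F)=\{y\in\mathbb R^d:\ y\ge s\text{ for no }s\in F\}.$$
This set is decreasing, and $A\cap V(F)$ is the part of $A$ not covered by $F$. The following inequality says that, within a cell, no simplex with small $\lambda_t$ can concentrate on the uncovered part.

**LEMMA 3.** *Let $F_1$ be a family of total volume at most $\theta$ whose sizes are at least $\rho$. Let $0<\lambda<1$ and $\beta<\beta'\le\infty$. There exists a function $\zeta=\zeta(T)\in[0,1]$ with*
$$\mathbf E\zeta\le\frac{2\theta d^2\lambda}{\beta\rho}\tag{6}$$
*such that, for every $F'\subset F_1$ and every simplex $t$,*
$$\mathbf P\big(Y\in V(F'),\,X\ge t\mid T\big)\le p_t\big(\mathbf P(X\in V(F')\mid T)+\zeta\big)+p_t\mathbf 1\{\lambda_t>\lambda\}.\tag{7}$$

**PROOF.** Put $D=X+Y-T-T'$ and
$$\zeta=\mathbf P\big(Y\ge s\text{ and }Y-\lambda D\not\ge s\text{ for some }s\in F_1\mid T\big).$$
Inequality (7) is trivial if $\lambda_t>\lambda$, so fix $T$ with $\lambda_t\le\lambda$. By (5), $Y=\psi(X)$, where
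$$\psi(x)=T\vee(x-W)+|(x-T)\wedge W|\,U',\qquad x\ge T.$$
The map $\psi$ is nondecreasing and, given $T$, independent of $X$.

A uniform point of $S(T)\cap S(t)$ is obtained from the uniform point $X$ of $S(T)$ as
$$\tilde X=(T\vee t)+(1-\lambda_t)(X-T)\ \ge\ T+(1-\lambda)(X-T).$$
Estimating the two terms of $\psi$ separately, we get
$$\psi(\tilde X)\ge T'-\lambda(X-T)+(1-\lambda)r(T')U'=Y-\lambda D.$$
Since $V=V(F')$ is decreasing,
$$\mathbf P(Y\in V\mid T,X\ge t)=\mathbf P(\psi(\tilde X)\in V\mid T)\le\mathbf P(Y-\lambda D\in V\mid T)\le\mathbf P(Y\in V\mid T)+\zeta.$$
This is (7), because $X$ and $Y$ have the same distribution given $T$.

To prove (6), interchange $X$ and $Y$ in the definition of $\zeta$. This changes neither $D$ nor the joint distribution of $(X,Y,T,T')$. We have
$$D=(X-T)+r(T')U'\le D^*:=(G+|G|U')/\beta,$$
where $D^*$ is independent of $X$ and $\mathbf ED_i^*=2/\beta$. For $s\in F_1$, the density bound in (1) gives
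$$\mathbf P(X\ge s,\ X_i-s_i<\lambda D_i^*)\le r(s)^n\,\frac{2n\lambda}{\beta r(s)}.$$
Summation over $i$ and $s$ yields (6). ∎

## 4. CONSTRUCTION

A cloning will be assembled from $j+1$ random layers, each finer than the previous one by a factor slightly larger than $n$. A simplex is dropped if it lies inside a simplex of a coarser layer. Put
$$L=\ln n,\qquad\kappa=e^{-3/L}(1-4/d),$$
so that $\kappa\to1$ as $n\to\infty$.

**THEOREM 1.** *Let $1\le j\le L$, $\tau_j=nL^3$, and $\tau_0,\dots,\tau_{j-1}\in(0,\tau_j]$. For $n$ larger than an absolute constant, there exists a cloning $F$ with $\#F\le(nL^2)^{jn}$ and*
$$\theta(F)\le\Big(1+\frac1L\Big)\sum_{i=0}^j\tau_i\,e^{-\kappa(\tau_0+\dots+\tau_{i-1})}.\tag{8}$$

**PROOF.** Put $\beta_i=6d(dL)^i$ and $h_i=3d/\beta_i\le1/2$. Let $\nu_i$ be the restriction of $\mu_{\beta_i}$ to $\{r(t)\le h_i\}$. Suppose that $y\ge0$ and $0\le r(y)\le h_{i+1}$. Then $\beta_ir(y)\le3/L$, and by (2),
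$$r\big((y-G/\beta_i)_+\big)\le r(y)+|G|/\beta_i\le h_i$$
with probability at least $1-4/d$. Lemma 1(a) now gives
$$\nu_i\{t:t\le y\}\ge\kappa.\tag{9}$$

Let $\Pi_0,\dots,\Pi_j$ be independent Poisson processes with intensity measures $\tau_i\nu_i$. Rounding down the coordinates of $x\in A$ to multiples of $1/\beta_{j+1}$ produces a point $y\le x$ with $r(y)\le h_{j+1}$. There are at most $(1+\beta_{j+1})^d\le e^{CnL^2}$ such points. By (9), the probability that $\Pi_j$ fails to cover $A$ is at most
$$\exp(CnL^2-\kappa nL^3)\le1/n.$$

Let $F$ consist of those $t\in\Pi_i$, $0\le i\le j$, for which no $s\in\Pi_0\cup\dots\cup\Pi_{i-1}$ satisfies $s\le t$. Dropping the other simplices does not change the union. By (9), a point of $\Pi_i$ is retained with probability at most $e^{-\kappa(\tau_0+\dots+\tau_{i-1})}$. Hence, by Lemma 1(b), the expected total volume of $F$ is at most the sum in (8). By Markov's inequality, (8) holds with probability at least $1/(L+1)$.

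By Lemma 1(c), $\mathbf E\,\#F\le(j+1)nL^3(12e)^d(dL)^{jd}$, which is at most $(nL^2)^{jn}/n$ for large $n$. Thus, the bound on $\#F$ fails with probability at most $1/n$. Since $1/(L+1)>2/n$, some outcome has all three required properties. ∎

## 5. UNCOVERED VOLUME

For a family $F$, let $u(\rho)$ be the volume of the part of $A$ not covered by its simplices of size greater than $\rho$. The function $u$ is nondecreasing, and $u(\rho)=1$ for $\rho\ge1/2$. We first limit how fast $u(\rho)$ can fall as $\rho$ decreases. The increasing function $u\mapsto ue^{-\theta/u}$ is taken to be zero at $u=0$.

**THEOREM 2.** *Let $m\ge1$ be an integer and $K=n^{1/(m+5)}$. If a family has total volume at most $\theta$, where $\theta\ge1$, then for $0<\rho\le1/2$,*
$$u(\rho K^{-m})\ge u(\rho)\,e^{-\theta/u(\rho)}-\frac{Cm\theta}K.\tag{10}$$

**PROOF.** By (3), deleting the outer simplices increases each value of $u$ by at most $24/d$. We may therefore assume that all simplices are inner. For $k=0,\dots,m$, put
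$$\rho_k=\rho K^{-k},\qquad\beta_k=\frac{d^2}{K\rho_k},\qquad V_k=V(\{t\in F:r(t)>\rho_k\}).$$
Let $T_k$ define a cell of $X$ with parameter $\beta_k$, and consider
$$\Phi_k=\mathbf E\Big[\mathbf 1\{X\in V_k\}\exp\Big(-\sum_{t\in F:\ \rho_m<r(t)\le\rho_k}\mathbf P(X\ge t\mid T_k)\Big)\Big].$$
Clearly, $\Phi_m=u(\rho K^{-m})$. The sum in the exponent has mean at most $\theta$, so Jensen's inequality, applied conditionally on $X\in V_0$, gives $\Phi_0\ge u(\rho)e^{-\theta/u(\rho)}$. It remains to prove that
$$\Phi_{k+1}\ge\Phi_k-C\theta/K,\qquad0\le k<m.\tag{11}$$

Fix $k$ and use the notation of Section 3 with $\beta=\beta_k$ and $\lambda=K^{-3}$. Put
$$P=\{t\in F:\rho_{k+1}<r(t)\le\rho_k\},\qquad Q=\{t\in F:\rho_m<r(t)\le\rho_{k+1}\},$$
and $b_t=p_t\mathbf 1\{\lambda_t>\lambda\}$. For $t\in P\cup Q$, we have $2n/(\beta r(t)\lambda)\le2K^{m+4}/n=2/K$. For $t\in P$, the assumptions of Lemma 2(b) hold, since $K\le n^{1/6}$. Lemma 2 therefore gives
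$$\sum_{t\in P\cup Q}\mathbf Eb_t+\sum_{t\in P}\mathbf Ep_t^2\le C\theta/K.\tag{12}$$
Apply Lemma 3 to $F_1=\{t\in F:r(t)>\rho_{k+1}\}$, once with $\beta'=\infty$ and once with $\beta'=\beta_{k+1}$. Denote the resulting functions by $\zeta$ and $\zeta'$. By (6),
$$\mathbf E\zeta\le2\theta/K,\qquad\mathbf E\zeta'\le2\theta/K.\tag{13}$$

*First, we remove the simplices of $P$.* Enumerate them as $t_1,\dots,t_J$. Let $v_l$ be the conditional probability, given $T$, that $X$ lies in $V_k$ and in none of $S(t_1),\dots,S(t_l)$. For $t=t_l$, inequality (7) with $Y=X$ gives $v_{l-1}-v_l\le p_t(v_{l-1}+\zeta)+b_t$. Since $1-p\ge e^{-p}-p^2/2$ and $v_{l-1}+\zeta\le2$,
$$v_l+\zeta\ge e^{-p_t}(v_{l-1}+\zeta)-p_t^2-b_t.$$
Iterating, we obtain for $v=v_J=\mathbf P(X\in V_{k+1}\mid T)$ the estimate
$$v\ge v_0\exp\Big(-\sum_{t\in P}p_t\Big)-\zeta-\sum_{t\in P}(p_t^2+b_t).\tag{14}$$

*Second, we refine the cell.* Define $T'$ and $Y$ by (5) with $\beta'=\beta_{k+1}$, and put
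$$\sigma=\sum_{t\in Q}p_t,\qquad\sigma'=\sum_{t\in Q}\mathbf P(X\ge t\mid T').$$
Then $\Phi_{k+1}=\mathbf E[\mathbf 1\{Y\in V_{k+1}\}e^{-\sigma'}]$. The conditional independence of $X$ and $Y$, followed by (7), gives
$$\mathbf E\big[\mathbf 1\{Y\in V_{k+1}\}\,\sigma'\mid T\big]=\sum_{t\in Q}\mathbf P(Y\in V_{k+1},X\ge t\mid T)\le\sigma(v+\zeta')+\sum_{t\in Q}b_t.$$
Using $e^{-\sigma'}\ge e^{-\sigma}(1+\sigma-\sigma')$ and $\sigma e^{-\sigma}\le1$, we conclude that
$$\mathbf E\big[\mathbf 1\{Y\in V_{k+1}\}e^{-\sigma'}\mid T\big]\ge e^{-\sigma}v-\zeta'-\sum_{t\in Q}b_t.\tag{15}$$

Substitute (14) into (15) and take expectations. The main term is $\mathbf E[v_0\exp(-\sum_{t\in P\cup Q}p_t)]=\Phi_k$, and the other terms are bounded by (12) and (13). This proves (11). ∎

Because of its error term, inequality (10) cannot distinguish a very small uncovered volume from a complete covering. The next theorem shows that, in a complete covering, the uncovered volume must already be small well above the size $N^{-1/n}$.

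**THEOREM 3.** *Let $F$ be a cloning with $\#F\le N$ and overcovering $\theta$. Then, for $1\le K\le\sqrt n$,*
$$u\big(nN^{-1/n}/K\big)\le C\theta/K.\tag{16}$$

**PROOF.** Put $\omega=N^{-1/n}$, $\rho=n\omega/K$, $\varepsilon=\omega/n$, and $X^+=(1+\varepsilon)X$. For a simplex $t$ of size $r$, the event $X^+\ge t$ contains the event $X\ge t$ and has probability at most $(r+\varepsilon)^n$. Conditionally on $X^+\ge t$, the point $X^+$ is distributed as $t+(r+\varepsilon)U$.

Let $\mathcal E$ be the event that every $t\in F$ with $t\le X^+$ is inner and has size at most $\rho$. For $r>\rho$,
$$(r+\varepsilon)^n-r^n\le r^n(e^{K/n}-1)\le2r^n/K.$$
Together with (3), this implies
$$\mathbf P(\mathcal E)\ge u(\rho)-2\theta/K-24/d.\tag{17}$$

On $\mathcal E$, we have
$$\sum_{t\in F:\ t\le X^+}\ \min_{i\in I(t)}(X_i^+-t_i)\ge\varepsilon.\tag{18}$$
Suppose otherwise. For each $t\le X^+$, choose a minimizing index $i$ and lower the $i$th coordinate of $X^+$ to just below $t_i>0$, unless it is already lower. The total decrease can be kept below $\varepsilon$. The resulting nonnegative vector has coordinate sum greater than one and dominates no $t\in F$. Scaling it down gives an uncovered point of $A$, a contradiction.

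Taking expectations in (18) and using (1), we get
$$\varepsilon\,\mathbf P(\mathcal E)\le\frac{300(\rho+\varepsilon)}{d^2}\sum_{t\in F}(r(t)+\varepsilon)^n.$$
Since $(r+\varepsilon)^n\le e\max(r,\omega)^n\le e(r^n+1/N)$, the last sum is at most $e(\theta+1)$. Also $\rho/\varepsilon=n^2/K$. Hence, $\mathbf P(\mathcal E)\le C\theta/K$, and (17) gives (16). ∎

## 6. OVERCOVERING

Theorems 2 and 3 combine into a single necessary condition. Let $C_0$ be a constant valid in both (10) and (16).

**LEMMA 4.** *Let $j,m\ge1$ be integers and*
$$0<a\le j+1-\frac{5j+1}{m+5}.\tag{19}$$
*For a cloning $F$ with $\#F\le n^{an}$, define $w_0=\theta(F)$ and $w_{i+1}=2w_ie^{w_i}$. Then*
$$w_j\ge\frac{n^{1/(m+5)}}{C_0m}.$$

**PROOF.** Put $K=n^{1/(m+5)}$, $\theta=\theta(F)$, and $u_i=u(K^{-mi}/2)$. Assume that $w_j<K/(C_0m)$. Since $w_i$ increases, $C_0m\theta/K<\theta/w_i$ for all $i\le j$.

We claim that $u_i\ge\theta/w_i$ for $i\le j$. This is true for $i=0$. If it is true for some $i<j$, then by (10),
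$$u_{i+1}\ge\frac\theta{w_i}e^{-w_i}-\frac\theta{w_{i+1}}=\frac\theta{w_{i+1}}.$$
In particular, $u_j>C_0\theta/K$. However, (19) implies $K^{-mj}\le n^{1-a}/K$, so (16) gives $u_j\le C_0\theta/K$. This is a contradiction. ∎

**THEOREM 4.** *Fix an integer $j\ge1$ and a number $a$ with $j<a<j+1$. For cloning by parallel simplices of size at most $1/2$, as $n\to\infty$,*
$$\Theta_n(n^{an})=(1+o(1))\ln_jn\qquad\text{if }j\ge2.$$
*If $j=1$, then there is $c(a)>0$ such that*
$$c(a)\ln n\le\Theta_n(n^{an})\le(1+o(1))\ln n.$$

**PROOF.** Fix $0<\eta<1$ and apply Theorem 1 with $\tau_{i-1}=(1+\eta)\ln\tau_i$ for $i=j,\dots,1$. The number of descendants is at most $(nL^2)^{jn}\le n^{an}$. The first term of the sum in (8) is $\tau_0=(1+\eta+o(1))\ln_jn$. For $i\ge1$, the $i$th term is at most $\tau_i^{1-\kappa(1+\eta)}=o(1)$. Since $\eta$ is arbitrary, the upper bounds follow.

For the lower bounds, fix $m$ satisfying (19). By Lemma 4, $\ln w_j\ge(1-o(1))\ln n/(m+5)$. The identity $\ln w_{i+1}=w_i+\ln(2w_i)$ shows that $w_i=(1+o(1))\ln w_{i+1}$ whenever $w_{i+1}\to\infty$. Therefore,
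$$w_{j-1}\ge(1-o(1))\frac{\ln n}{m+5},$$
which settles the case $j=1$. For $j\ge2$, the next logarithm absorbs the factor $1/(m+5)$, and we obtain successively $w_{j-i}\ge(1-o(1))\ln_in$ for $i=2,\dots,j$. The last of these inequalities is the required bound on $w_0=\theta(F)$. ∎

The number of steps may also grow with the dimension.

**THEOREM 5.** *Fix $\theta_*>1$. For cloning by parallel simplices of size at most $1/2$, all sufficiently large $n$, and all $\theta\in[\theta_*,n]$,*
$$\frac{\ln N_n(\theta)}{n\ln n}=\ln^*n-\ln^*\theta+O(1),$$
*where the bound on $O(1)$ depends only on $\theta_*$. In particular, $N_n(\theta)=n^{(\ln^*n+O(1))n}$ for every fixed $\theta>1$.*

**PROOF.** For the lower bound, put $j=\ln^*n-\ln^*(4\theta)-2$. There is nothing to prove if $j\le0$. Otherwise, suppose that a cloning has $\#F\le n^{jn}$ and $\theta(F)\le\theta$. For large $n$, Lemma 4 applies with $a=j$ and $m=\lceil\sqrt{\ln n}\,\rceil$, and gives $w_j\ge\ln n$. On the other hand, $4w_{i+1}=8w_ie^{w_i}\le e^{4w_i}$, since $w_i\ge1$. Hence,
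$$\ln^*n-1\le\ln^*(4w_j)\le j+\ln^*(4\theta)=\ln^*n-2.$$
This contradiction shows that $N_n(\theta)>n^{jn}$.

For the upper bound, choose $0<\eta<1$ and an integer $k$, depending only on $\theta_*$, such that
$$(1+\eta)/\theta_*+\eta<1,\qquad101e^{-k\eta/2}\le\eta.$$
Put $z_0=nL^3$ and $z_{l+1}=4\ln z_l$. Let $q\ge1$ be the first index with $z_q\le\max(100,\theta)$. For $l<q$, we have $z_l>100$, so
$$z_{l+1}\le z_l/2,\qquad z_{l+1}/20\le\ln(z_l/20).$$
Thus, each step reduces $\ln^*(z_l/20)$ by at least one. Since $z_{q-1}>\theta$, it follows that $q\le\ln^*n-\ln^*\theta+O(1)$.

Apply Theorem 1 with $j=k+q$ and
$$(\tau_0,\dots,\tau_j)=(\eta,\dots,\eta,z_q,z_{q-1},\dots,z_0).$$
The first $k$ terms of the sum in (8) contribute at most $\eta/(1-e^{-\kappa\eta})\le1/\kappa+\eta$. Since $\kappa\ge1/2$, the remaining terms contribute at most
$$e^{-k\eta/2}\Big(z_q+\sum_{l<q}\frac1{z_l}\Big)\le101\,\theta e^{-k\eta/2}\le\eta\theta.$$
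The overcovering is therefore at most $(1+o(1))(1+\eta+\eta\theta)$, which does not exceed $\theta$ for large $n$, uniformly in $\theta\ge\theta_*$. Finally,
$$\frac{\ln\#F}{n\ln n}\le j\Big(1+\frac{2\ln\ln n}{\ln n}\Big)=k+q+o(1).\qquad∎$$

**REMARK 1.** The lower bounds concern the final covering, however it was produced. They apply to any covering of the whole of $A$ obtained by repeated parallel cloning, even if duplicates are merged and redundant simplices are discarded.

**REMARK 2.** For $0<a<1$, the overcovering is at least a power of $n$. Indeed, Theorem 3 with $K=n^{\min(1/2,\,1-a)}$ has left-hand side equal to one, so $\Theta_n(n^{an})\ge cK$.

## 7. CONCLUSIONS

For parallel descendants of at most half the size of the parent, the overcovering noted in [1] can be reduced only in large steps when the dimension is high. Each further factor of about $n^n$ in the number of descendants replaces the overcovering by its logarithm. From the second step on, intermediate numbers do not even improve the leading constant. A bounded overcovering requires $\ln^*n+O(1)$ steps, whether the target is $1.01$ or $100$. This supports the choice of irregular partitions in [1] over parallel cloning, as far as total volume in high dimensions is concerned.

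The results are asymptotic and give no guidance for small $n$. The leading constant for $1<a<2$ and the transitions at integer values of $a$ are not determined here. The lower bounds use the common orientation of the descendants in an essential way, and it would be interesting to know whether inverted or arbitrarily rotated regular simplices obey the same law.
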